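\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
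\newcommand{\bz}{\mathbf{z}}

\title{A Short Proof of Saddle Point Escape for a Noisy Gradient Method\\ in Non-convex Distributed Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin and Pu proved that Noisy Laplacian-weighted Gradient Descent, applied to a smooth non-convex resource allocation problem, stays feasible and visits an approximate second-order stationary point with high probability. We give a short, self-contained proof of their theorem, with the same noise variance, iteration count and tolerances. The proof compares two estimates of path length. The descent inequality shows that most stretches of the trajectory are short. The Cauchy--Schwarz inequality behind the symmetric power method shows that a stretch starting at negative curvature is rarely short. The resulting step-size threshold does not depend on the initial allocation and can be made explicit.
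\end{abstract}

\section{Introduction}
\label{sec:intro}
In distributed resource allocation, the agents of a network divide a fixed supply among themselves so as to minimize the sum of their private costs. Economic dispatch in a power grid is a standard example. With $m\ge2$ agents and a demand $\mathbf{r}\in\R^n$, the problem is
\begin{equation}
\label{eq:problem}
\min_{\bth\in(\R^n)^m}\ F(\bth):=\sum_{i=1}^m f_i(\bth_i)
\qquad\text{subject to}\qquad \sum_{i=1}^m\bth_i=\mathbf{r},
\end{equation}
where the costs $f_i:\R^n\to\R$ are smooth but need not be convex. The agents communicate over an undirected graph with Laplacian $\bL$.

Multiplying the gradient by $\bL\otimes\bI_n$ gives a descent method that preserves the constraint \cite{HSS,XB}, but this method can stall at a saddle point. Qin and Pu \cite{QP} therefore introduced \textbf{Noisy Laplacian-weighted Gradient Descent (NLGD)},
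\begin{equation}
\label{eq:nlgd}
\bth^{k+1}=\bth^k-\alpha\big(\bS^2\nabla F(\bth^k)+\bS\bn^k\big),
\qquad \bS:=\sqrt{\bL}\otimes\bI_n,
\end{equation}
with step size $\alpha>0$ and Gaussian perturbations $\bn^k$. Their main result \cite[Theorem 3.6]{QP} is a second-order guarantee for \eqref{eq:nlgd}. They reduce \eqref{eq:nlgd} to unconstrained noisy gradient descent, which they analyze through seven lemmas followed by a stopping-time and martingale argument.

For unconstrained problems, guarantees of this kind go back to Ge et al.\ \cite{GHJY}. Jin et al.\ \cite{Jin17} compared two runs separated along a direction of negative curvature, and deduced that the set of perturbations that fail to escape is thin. The simplest version of this argument that we know is in the main text of \cite{Jin21}. It treats a variant that adds no noise during an escape. Noise at every step is handled in the appendix of \cite{Jin21} by a reflection coupling, which is also the route of \cite{QP}. Closest to our approach is that of Fang, Lin and Zhang \cite{FLZ}, who apply the thin-set argument to the noise of a single step. Runs that share their later randomness are also used in \cite{JLGJ,Li}.

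These two-run analyses share two laborious steps. First, they freeze the Hessian, split the difference of the runs into a linear part and a remainder, and control the remainder by induction. This requires the localization radius to be tuned against the escape time. Second, they turn each escape into a decrease of the objective and add up the decreases over successive episodes. Our proof needs neither step.

The contributions of this paper are the following:
\begin{itemize}
\item We replace the linearization by a four-line fact about symmetric matrices (Lemma~\ref{lem:growth}). It shows that the rate at which two runs separate can drop only by the total variation of the Hessian along them, however long they last.
\item We replace the episodes by a single average over all iterations (Proposition~\ref{pro:fraction}). This proves the theorem of \cite{QP} in full, uniformly in the initial point (Theorem~\ref{thm:main}), without concentration inequalities, stopping times or martingales.
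\item We show that one added Chernoff bound gives an explicit step-size threshold, whose dependence on the dimension and the confidence level is a squared logarithm (Proposition~\ref{pro:explicit}).
\end{itemize}

Several ingredients are borrowed, although we prove everything we use. The change of variables is from \cite{QP}, and the thin-set argument is from \cite{Jin17,FLZ}. Bounding movement by descent is the ``improve or localize'' principle of \cite{JNJ,Jin21}, and averaging over iterates is standard \cite{GL,DKLH}. For a constant matrix, Lemma~\ref{lem:growth} is the classical monotonicity of norm ratios in the power method. Its continuous-time relative is the logarithmic convexity method of Agmon and Nirenberg \cite{AN}. We are not aware of its earlier use for saddle point escape.

Section~\ref{sec:support} gives the assumptions and the change of variables. The results are stated in Section~\ref{sec:main}, proved in Section~\ref{sec:proofs} and discussed in Section~\ref{sec:conclusion}.

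\subsection{Notation}
We put $N:=mn$ and identify $(\R^n)^m$ with $\R^N$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The least eigenvalue and the least positive eigenvalue of a symmetric matrix are written $\lambda_{\min}$ and $\lambda_{\min}^+$, and $\sqrt{\bL}$ is the positive semidefinite square root of $\bL$. A point is \emph{feasible} if it satisfies the constraint in \eqref{eq:problem}. The space of feasible directions is $\mathcal{T}:=\{\bd\in(\R^n)^m:\sum_i\bd_i=\mathbf{0}\}$.

\section{Assumptions and Supporting Results}
\label{sec:support}
\subsection{Assumptions}
We work under the four assumptions of \cite{QP}.

\begin{assumption}[Lipschitz continuity]
\label{ass:lip}
For every $i$, the maps $\nabla f_i$ and $\nabla^2f_i$ are Lipschitz on $\R^n$ with constants $L_{f_i}^g$ and $L_{f_i}^H$.
\end{assumption}

\begin{assumption}[Coercivity]
\label{ass:coercive}
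Every $f_i$ is coercive. Its minimum value is written $f_i^\star$.
\end{assumption}

\begin{assumption}[Connected network]
\label{ass:network}
The communication graph is connected.
\end{assumption}

\begin{assumption}[Random perturbation]
\label{ass:noise}
The vectors $\bn^0,\bn^1,\dots$ are independent, each with law $\mathcal{N}(\mathbf{0},\sigma^2\bI_N)$.
\end{assumption}

For a feasible initial point $\bth^0$, we abbreviate
\[
L_g:=\|\sqrt{\bL}\|^2\max_iL_{f_i}^g,\qquad
L_H:=\|\sqrt{\bL}\|^3\max_iL_{f_i}^H,\qquad
D:=F(\bth^0)-\sum_{i=1}^mf_i^\star .
\]
Here $L_g>0$, because $\bL\ne\mathbf{0}$ and a coercive function is not affine.

\subsection{Noisy Laplacian-weighted Gradient Descent}
The target of the algorithm is the following notion from \cite{QP}.

\begin{definition}
A feasible point $\bth$ is an $(\epsilon,\gamma)$-second-order stationary point of \eqref{eq:problem} if
\[
\|\bS\nabla F(\bth)\|\le\epsilon
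\qquad\text{and}\qquad
\bd^\top\nabla^2F(\bth)\bd\ge-\gamma\|\bd\|^2\quad\text{for all }\bd\in\mathcal{T}.
\]
\end{definition}

As in \cite{QP}, we pass to the auxiliary function $\Psi(\bx):=F(\bth^0+\bS\bx)$ on $\R^N$ and the iteration
\begin{equation}
\label{eq:ngd}
\bx^{k+1}=\bx^k-\alpha\big(\nabla\Psi(\bx^k)+\bn^k\big),\qquad \bx^0=\mathbf{0}.
\end{equation}
Fix a tolerance $\epsilon_g>0$ and put $\epsilon_H:=\sqrt{\epsilon_gL_H}$. We call $\bx$ \emph{good} if
\[
\|\nabla\Psi(\bx)\|\le\epsilon_g
\qquad\text{and}\qquad
\lambda_{\min}(\nabla^2\Psi(\bx))\ge-\epsilon_H,
\]
and \emph{bad} otherwise.

\begin{proposition}
\label{pro:reduction}
Under Assumptions \ref{ass:lip}--\ref{ass:network}, the following hold for every feasible $\bth^0$.
\begin{enumerate}
\item $\nabla\Psi$ is $L_g$-Lipschitz, $\nabla^2\Psi$ is $L_H$-Lipschitz, and $\Psi(\mathbf{0})-\inf\Psi\le D$.
\item The iterates of \eqref{eq:nlgd} and \eqref{eq:ngd} satisfy $\bth^k=\bth^0+\bS\bx^k$ for all $k\ge0$.
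\item Every point $\bth^0+\bS\bx$ is feasible. If $\bx$ is good, this point is an $(\epsilon_g,\epsilon_H/\lambda_{\min}^+(\bL))$-second-order stationary point of \eqref{eq:problem}.
\end{enumerate}
\end{proposition}

\section{Main Results}
\label{sec:main}
We describe the noise variance and the number of iterations by a parameter $h>0$:
\begin{equation}
\label{eq:parameters}
\sigma^2=\frac{h\epsilon_g^2}{12N},\qquad
K=\left\lceil\frac{D}{\alpha h\epsilon_g^2}\right\rceil .
\end{equation}
The choice made in \cite{QP} is $h=\alpha L_g$. When $D>0$, let $\beta$ be the fraction of indices $k\in\{0,\dots,K-1\}$ for which $\bx^k$ is bad. The first result bounds its mean.

\begin{proposition}
\label{pro:fraction}
Suppose that Assumptions \ref{ass:lip}--\ref{ass:noise} and \eqref{eq:parameters} hold, that $D,L_H>0$, and that $0<\alpha\le1/L_g$. Then, for every integer $\tau\ge1$,
\begin{equation}
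\label{eq:fraction}
\E\beta\le3\sqrt h\,(1+4\alpha\epsilon_H\tau)+q,
\qquad\text{where}\quad
q:=\frac{\sqrt{2N/h}}{\alpha\epsilon_H}\Big(1+\frac{\alpha\epsilon_H}{2}\Big)^{1-\tau}.
\end{equation}
\end{proposition}

Letting $\alpha\to0$ with a suitable $\tau$ gives the theorem of Qin and Pu.

\begin{theorem}[{\cite[Theorem 3.6]{QP}}]
\label{thm:main}
Suppose that Assumptions \ref{ass:lip}--\ref{ass:noise} hold. Let $\epsilon_g>0$, $\epsilon_H=\sqrt{\epsilon_gL_H}$ and $0<p<1$. There is a threshold
\[
0<\bar\alpha\le\min\Big\{\frac1{L_g},\ \frac{2\ln(1/p)}{L_g}\Big\}
\]
with the following property. Take any $0<\alpha\le\bar\alpha$ and any feasible $\bth^0$, and set
\[
\sigma^2=\frac{L_g\alpha\epsilon_g^2}{12mn},\qquad
K=\left\lceil\frac{F(\bth^0)-\sum_{i=1}^mf_i^\star}{L_g\epsilon_g^2\alpha^2}\right\rceil .
\]
Then all iterates of \eqref{eq:nlgd} are feasible, and with probability at least $1-p$ one of $\bth^0,\dots,\bth^K$ is an $(\epsilon_g,\epsilon_H/\lambda_{\min}^+(\bL))$-second-order stationary point of \eqref{eq:problem}.
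\end{theorem}

\begin{remark}
Our threshold $\bar\alpha$ serves all initial points, whereas the one constructed in \cite{QP} depends on $D$. For $D>0$ our proof gives $\E\beta\le p$. Hence an iterate drawn uniformly from $\bth^0,\dots,\bth^{K-1}$ already has the stated property with probability at least $1-p$.
\end{remark}

The theorem does not specify $\bar\alpha$. The proof in \cite{QP} gives a threshold of order $(\ln(1/p))^{-7}$ as $p\to0$. The next result, which is not needed for the theorem, shows that the shorter argument loses nothing in this respect.

\begin{proposition}
\label{pro:explicit}
Suppose that Assumptions \ref{ass:lip}--\ref{ass:noise} and \eqref{eq:parameters} hold, with $L_H>0$. For $0<p<1$, put
\[
\rho_0:=\max\Big\{30,\ \ln\frac{2+\sqrt N L_g/\epsilon_H}{p}\Big\}.
\]
If $h\le(200\rho_0)^{-2}$ and $h\le\alpha L_g\le1$, then one of $\bx^0,\dots,\bx^K$ is good with probability at least $1-p$. In particular, Theorem~\ref{thm:main} holds with $\bar\alpha=L_g^{-1}\min\{(200\rho_0)^{-2},\,2\ln(1/p)\}$.
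\end{proposition}

\begin{remark}
Propositions \ref{pro:fraction} and \ref{pro:explicit} use only the properties of $\Psi$ in Proposition~\ref{pro:reduction}~i), so they apply to noisy gradient descent on any such function. The choice $\alpha=1/L_g$, $h=(200\rho_0)^{-2}$ gives $O(L_gD\epsilon_g^{-2}\rho_0^2)$ iterations. The dimension thus enters through $\log^2N$, compared with $\log^4N$ in \cite{Jin17}. A single logarithm is attainable by algorithms that search for negative curvature explicitly \cite{ZL}.
\end{remark}

\section{Proofs}
\label{sec:proofs}
\subsection{Proof of Proposition \ref{pro:reduction}}
\begin{proof}
Since $F$ is separable, $\nabla F$ and $\nabla^2F$ are Lipschitz with constants $\max_iL_{f_i}^g$ and $\max_iL_{f_i}^H$. At $\bth=\bth^0+\bS\bx$, the chain rule gives
\[
\nabla\Psi(\bx)=\bS\nabla F(\bth),\qquad \nabla^2\Psi(\bx)=\bS\nabla^2F(\bth)\bS .
\]
Together with $\|\bS\|=\|\sqrt{\bL}\|$ and $\Psi\ge\sum_if_i^\star$, this proves i). Multiplying \eqref{eq:ngd} by $\bS$ shows that $\bth^0+\bS\bx^k$ obeys \eqref{eq:nlgd}, which proves ii).

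By connectivity, $\ker\bL$ consists of the constant vectors, so $\operatorname{range}\bS=(\ker\bS)^\perp=\mathcal{T}$. Hence $\bth$ is feasible. Moreover, each $\bd\in\mathcal{T}$ equals $\bS\bu$ for some $\bu\in\mathcal{T}$, and then $\|\bd\|^2\ge\lambda_{\min}^+(\bL)\|\bu\|^2$. If $\bx$ is good, we obtain $\|\bS\nabla F(\bth)\|\le\epsilon_g$ and
\[
\bd^\top\nabla^2F(\bth)\bd=\bu^\top\nabla^2\Psi(\bx)\bu\ge-\epsilon_H\|\bu\|^2\ge-\frac{\epsilon_H}{\lambda_{\min}^+(\bL)}\|\bd\|^2 . \qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{pro:fraction}}
For the analysis we let \eqref{eq:ngd} continue past time $K$. Write $\bg^k:=\nabla\Psi(\bx^k)$ and $s_k:=\|\bg^k\|+\|\bn^k\|$, so that $\|\bx^{k+1}-\bx^k\|\le\alpha s_k$. Define the averages
\[
U_T:=\frac1{T\epsilon_g}\sum_{k=0}^{T-1}s_k,\qquad
\chi_T:=\frac1{TN\sigma^2}\sum_{k=0}^{T-1}\|\bn^k\|^2 .
\]
The first lemma says that the iterates move slowly on average.

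\begin{lemma}
\label{lem:slow}
Let $D>0$ and $\alpha\le1/L_g$. For every $T\ge K$, we have $U_T^2\le h(4+\chi_T/3)$ and $\E U_T\le3\sqrt h$.
\end{lemma}

\begin{proof}
Since $\nabla\Psi$ is $L_g$-Lipschitz and $\alpha L_g\le1$,
\[
\Psi(\bx^{k+1})-\Psi(\bx^k)\le-\alpha\langle\bg^k,\bg^k+\bn^k\rangle+\frac\alpha2\|\bg^k+\bn^k\|^2
=\frac\alpha2\big(\|\bn^k\|^2-\|\bg^k\|^2\big).
\]
Summing gives $\sum_{k<T}\|\bg^k\|^2\le2D/\alpha+\sum_{k<T}\|\bn^k\|^2$. By Cauchy--Schwarz and \eqref{eq:parameters},
\[
U_T^2\le\frac2{T\epsilon_g^2}\sum_{k<T}\big(\|\bg^k\|^2+\|\bn^k\|^2\big)
\le\frac{4D}{\alpha T\epsilon_g^2}+\frac{4N\sigma^2}{\epsilon_g^2}\chi_T
\le4h+\frac h3\chi_T .
\]
As $\E\chi_T=1$, it follows that $\E U_T\le\sqrt{13h/3}\le3\sqrt h$.
\end{proof}

The second lemma takes the place of the linearization around a saddle point.

\begin{lemma}
\label{lem:growth}
Let $\bA_0,\dots,\bA_{\tau-1}$ be symmetric matrices, let $\bw^1\ne\mathbf{0}$, and let $\bw^{j+1}=\bA_j\bw^j$ for $1\le j<\tau$. If
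\[
\|\bA_0\bw^1\|\ge a\|\bw^1\|
\qquad\text{and}\qquad
\sum_{j=1}^{\tau-1}\|\bA_j-\bA_{j-1}\|\le\delta<a,
\]
then $\|\bw^\tau\|\ge(a-\delta)^{\tau-1}\|\bw^1\|$.
\end{lemma}

\begin{proof}
Put $a_j:=a-\sum_{i=1}^j\|\bA_i-\bA_{i-1}\|\ge a-\delta$. Suppose that $\bw^j\ne\mathbf{0}$ and $\|\bA_{j-1}\bw^j\|\ge a_{j-1}\|\bw^j\|$, as is the case for $j=1$. If $j<\tau$, the triangle inequality gives $\|\bw^{j+1}\|\ge a_j\|\bw^j\|>0$. By Cauchy--Schwarz and symmetry,
\[
\|\bw^j\|\,\|\bA_j\bw^{j+1}\|\ge\langle\bw^j,\bA_j\bw^{j+1}\rangle=\|\bw^{j+1}\|^2\ge a_j\|\bw^j\|\,\|\bw^{j+1}\| .
\]
So the supposition passes to $j+1$. Hence $\|\bw^{j+1}\|\ge(a-\delta)\|\bw^j\|$ for all $1\le j<\tau$.
\end{proof}

We now compare the length of the $\tau$ steps after time $k$ with a fixed length $R$:
\[
\Lambda_k:=\sum_{j=k}^{k+\tau-1}\|\bx^{j+1}-\bx^j\|,\qquad
R:=\frac{\epsilon_H}{2L_H}=\frac{\epsilon_g}{2\epsilon_H}.
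\]
Call the index $k$ \emph{stuck} if $\lambda_{\min}(\nabla^2\Psi(\bx^k))<-\epsilon_H$ and $\Lambda_k\le R$.

\begin{lemma}
\label{lem:stuck}
Each index $k\ge0$ is stuck with probability at most $q$, where $q$ is defined in \eqref{eq:fraction}.
\end{lemma}

\begin{proof}
The perturbations $\bn^k,\bn^{k+1},\dots$ are independent of $\bx^k$. We may therefore condition on $\bx^k=\bx$, where $\nabla^2\Psi(\bx)$ has a unit eigenvector $\be$ with eigenvalue below $-\epsilon_H$. Condition also on the component of $\bn^k$ orthogonal to $\be$ and on $\bn^{k+1},\dots,\bn^{k+\tau-1}$. The only remaining randomness is $\zeta:=\langle\be,\bn^k\rangle$, which still has law $\mathcal{N}(0,\sigma^2)$.

Suppose that two values $\zeta\ne\zeta'$ both give $\Lambda_k\le R$. Let $\by^0,\dots,\by^\tau$ and $\bz^0,\dots,\bz^\tau$ be the corresponding paths, with $\by^0=\bz^0=\bx$, and set
\[
\bw^j:=\by^j-\bz^j,\qquad
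\bA_j:=\bI_N-\alpha\int_0^1\nabla^2\Psi\big(t\by^j+(1-t)\bz^j\big)\,\mathrm{d}t .
\]
The paths receive the same perturbations after their first step, so $\bw^{j+1}=\bA_j\bw^j$ for $1\le j<\tau$. Since $\bw^1=-\alpha(\zeta-\zeta')\be$ and $\bA_0=\bI_N-\alpha\nabla^2\Psi(\bx)$, we have $\|\bA_0\bw^1\|\ge(1+\alpha\epsilon_H)\|\bw^1\|$. Both paths have length at most $R$, so $\|\bw^\tau\|\le2R$ and
\[
\sum_{j=1}^{\tau-1}\|\bA_j-\bA_{j-1}\|
\le\frac{\alpha L_H}2\sum_{j=1}^{\tau-1}\big(\|\by^j-\by^{j-1}\|+\|\bz^j-\bz^{j-1}\|\big)
\le\alpha L_HR=\frac{\alpha\epsilon_H}2 .
\]
Lemma~\ref{lem:growth} now yields
\[
\Big(1+\frac{\alpha\epsilon_H}2\Big)^{\tau-1}\alpha|\zeta-\zeta'|\le\|\bw^\tau\|\le2R=\frac{\epsilon_g}{\epsilon_H}.
\]
Thus the values of $\zeta$ with $\Lambda_k\le R$ lie in an interval of length $\frac{\epsilon_g}{\alpha\epsilon_H}(1+\alpha\epsilon_H/2)^{1-\tau}$. The density of $\zeta$ is at most $1/(\sigma\sqrt{2\pi})\le\sqrt{2N/h}/\epsilon_g$, so this interval has probability at most $q$.
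\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:fraction}]
If $\bx^k$ is bad, then $s_k>\epsilon_g$, or $\Lambda_k>R$, or $k$ is stuck. Therefore
\begin{equation}
\label{eq:three}
\mathbf{1}\{\bx^k\text{ is bad}\}\le\frac{s_k}{\epsilon_g}+\frac{\Lambda_k}R+\mathbf{1}\{k\text{ is stuck}\}.
\end{equation}
Each step occurs in at most $\min\{K,\tau\}$ of the sums $\Lambda_0,\dots,\Lambda_{K-1}$, and $\min\{K,\tau\}(K+\tau)\le2K\tau$. Hence
\[
\frac1K\sum_{k<K}\frac{\Lambda_k}R
\le\frac{\alpha\min\{K,\tau\}}{KR}\sum_{j<K+\tau}s_j
\le\frac{2\alpha\tau\epsilon_g}{R}\,U_{K+\tau}
=4\alpha\epsilon_H\tau\,U_{K+\tau}.
\]
Let $Q$ be the fraction of indices $k<K$ that are stuck. Averaging \eqref{eq:three} over $k<K$ gives
\begin{equation}
\label{eq:pathwise}
\beta\le U_K+4\alpha\epsilon_H\tau\,U_{K+\tau}+Q .
\end{equation}
Taking expectations and applying Lemmas \ref{lem:slow} and \ref{lem:stuck} proves \eqref{eq:fraction}.
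\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
The parameters in the theorem are those of \eqref{eq:parameters} with $h=\alpha L_g$. By Proposition~\ref{pro:reduction}, all iterates are feasible, and it suffices to find a good point among $\bx^0,\dots,\bx^K$. If $D=0$, then $\bx^0$ minimizes $\Psi$ and is good. If $D>0$, the probability of failure is at most $\Prob[\beta=1]\le\E\beta$.

For $L_H>0$, apply Proposition~\ref{pro:fraction} with $\tau=\lceil\alpha^{-5/4}\rceil$. As $\alpha\to0$,
\[
\E\beta=O\big(\alpha^{1/4}\big)+O\big(\alpha^{-3/2}\exp(-\epsilon_H\alpha^{-1/4}/3)\big),
\]
with constants depending only on $L_g$, $\epsilon_H$ and $N$. For $L_H=0$, the function $\Psi$ is quadratic and bounded below, hence convex. A point is then bad only through its gradient, so $\E\beta\le\E U_K\le3\sqrt{\alpha L_g}$ by Lemma~\ref{lem:slow}.

In both cases $\E\beta\to0$ as $\alpha\to0$, uniformly in $\bth^0$. Every sufficiently small $\bar\alpha>0$ therefore has the required properties.
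\end{proof}

\subsection{Proof of Proposition \ref{pro:explicit}}
\begin{proof}
As before, we may assume $D>0$. Write $h=(200\rho)^{-2}$ with $\rho\ge\rho_0$. A standard Gaussian $Z$ satisfies $\E\,\mathrm{e}^{Z^2/4}=\sqrt2\le\mathrm{e}^{1/2}$, so Markov's inequality applied to $\mathrm{e}^{TN\chi_T/4}$ gives
\begin{equation}
\label{eq:chernoff}
\Prob[\chi_T>t]\le\mathrm{e}^{-TN(t-2)/4}.
\end{equation}
Take $T=K$ and $t=4\rho+2$. By Lemma~\ref{lem:slow}, $U_K\le\sqrt{6\rho h}\le1/4$ except with probability at most $\mathrm{e}^{-\rho}$. If $\epsilon_H\ge L_g$, the curvature condition holds everywhere, so $\beta\le U_K$ and we are done.

Otherwise $b:=\alpha\epsilon_H\le1$. Choose $\tau=1+\lceil6\rho/b\rceil$, so that $\tau\ge\rho$ and $b\tau\le8\rho$. Take $T=K+\tau$ and $t=15$ in \eqref{eq:chernoff}. Except with probability at most $\mathrm{e}^{-\rho}$, Lemma~\ref{lem:slow} gives $U_{K+\tau}\le3\sqrt h$, and hence $4b\tau U_{K+\tau}\le96/200<1/2$.

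Outside these two exceptional events, $\beta=1$ forces $Q\ge1/4$ by \eqref{eq:pathwise}. Lemma~\ref{lem:stuck} and Markov's inequality give $\Prob[Q\ge1/4]\le4q$. Using $1+b/2\ge\mathrm{e}^{b/3}$ and $b\ge h\epsilon_H/L_g$, and then $\rho\ge30$, we find
\[
4q\le4\sqrt2\,(200\rho)^3\mathrm{e}^{-2\rho}\,\frac{\sqrt NL_g}{\epsilon_H}
\le\mathrm{e}^{-\rho}\,\frac{\sqrt NL_g}{\epsilon_H}.
\]
Thus $\Prob[\beta=1]\le(2+\sqrt NL_g/\epsilon_H)\mathrm{e}^{-\rho}\le p$. The last claim follows from Proposition~\ref{pro:reduction} on taking $h=\alpha L_g$.
\end{proof}

\section{Conclusions and Discussion}
\label{sec:conclusion}
The second-order guarantee for \textbf{NLGD} follows from the three alternatives in \eqref{eq:three}. Descent makes large gradients and long stretches infrequent, and the growth lemma makes stuck indices improbable. Because we measure the length of a stretch rather than its distance from the starting point, the same $R$ works for every $\tau$. This leaves $\tau$ as the only parameter to tune. The algorithm is unchanged, and numerical examples can be found in \cite[Section 5]{QP}.

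The argument relies on additive noise, which cancels between the two runs, and on the symmetry of the matrices $\bA_j$. It therefore does not directly cover the state-dependent stochastic gradients treated in \cite{FLZ,Jin21}, or directed networks. Whether equally short proofs exist in those settings is left open.

\end{document}
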